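# THE INTERIOR-POINT MAPPING OF A MIXED $P_0$ COMPLEMENTARITY PROBLEM UNDER A POINTWISE GROWTH CONDITION

Claude

*Autonomous unpublished manuscript*

We show that the homeomorphism theorem of Monteiro and Pang for mixed complementarity problems remains true when monotonicity is replaced by a $P_0$-property and a growth bound on a pointwise modulus of row sufficiency. Their boundedness condition on the free variables is kept. The modulus may grow like a continuous function $k(r)\ge1$ whenever $\int^\infty dr/k(r)$ diverges, and this condition is sharp among nondecreasing $k$.

## 1. Introduction

A path-following method presupposes that its path exists and stays bounded. For monotone complementarity problems, strict feasibility guarantees both. This paper obtains the same guarantee for a class of $P_0$ problems described by a bound at single points.

Let $H:R^{2n}_+\times R^m\to R^{n+m}$ be continuous. The mixed complementarity problem asks for $(x,y,z)\in R^{2n}_+\times R^m$ with
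$$H(x,y,z)=0,\qquad x\perp y. \tag{1}$$
The standard nonlinear complementarity problem (NCP) has $m=0$ and $H(x,y)=y-f(x)$. The interior-point mapping of (1) is
$$G(x,y,z)=\big(x\circ y,\ H(x,y,z)\big),$$
where $\circ$ is the componentwise product. Put $\Omega=R^{2n}_{++}\times R^m$ and $H_{++}=H(\Omega)$.

Monteiro and Pang (1996, Theorem 5) make three assumptions:

- $(x-x')^T(y-y')\ge0$ whenever $H(x,y,z)=H(x',y',z')$;
- $H(x,y,\cdot)$ is injective for $(x,y)>0$;
- $z$ stays bounded when $(x,y)$ and $H(x,y,z)$ do.

They conclude that
$$G \text{ maps }\Omega\text{ homeomorphically onto }R^n_{++}\times H_{++},\qquad R^n_+\times H_{++}\subseteq G(R^{2n}_+\times R^m). \tag{2}$$
In particular, (1) is solvable if $0\in H_{++}$.

The related results known to us are of two kinds. Those of the first kind use an inequality between pairs of points. They include the extensions of the monotone theory to semidefinite and symmetric cones (Monteiro and Pang 1998, Yoshise 2006), the theory of $P_*(\kappa)$ problems (Kojima, Megiddo, Noma and Yoshise 1991, Peng et al. 2001), and the existence theorems of Zhao and Isac (2000). Those of the second kind combine a $P_0$-property with an assumption of coercivity or properness; see Kojima, Megiddo and Noma (1991), Theorem 2 of Monteiro and Pang (1996) and, for a regularized trajectory, Zhao and Li (2001). Chapter 11 of Facchinei and Pang (2003) gives a general account.

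Our goal is to derive (2), together with properness, from a pointwise bound. To each $p\in\Omega$ we attach moduli $\chi_i(p)$ that depend only on the directions tangent at $p$ to the level set of $H$. They are at most $1/4$ for monotone $H$ and at most $\kappa+1/4$ in the $P_*(\kappa)$ case. For a $P_0$-matrix they are finite exactly when the matrix is row sufficient, so they can be finite where no $P_*(\kappa)$ inequality holds.

The main result, Theorem 1 in §2, keeps the boundedness assumption on $z$. It proves (2) if $H$ has a $P_0$-property and, at large distances, the moduli are $O(k(\|(x,y)\|))$ for a continuous $k\ge1$ with
$$\int_0^\infty \frac{dr}{k(r)}=\infty. \tag{3}$$
Growth of order $r\log r$ is thus allowed, and $H$ need not be differentiable. If the $P_0$-property holds only locally, the existence statements in (2) persist, and $G$ is injective on $\Omega$ exactly when the level sets are connected.

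In §3 we treat differentiable mappings and show that (3) is sharp for nondecreasing $k$, already for $n=2$. In §4 we recover the theorem of Monteiro and Pang. We also prove there that a continuously differentiable mapping on the orthant with $P_*(\kappa)$ Jacobians is a $P_*(\kappa)$-mapping, with the same $\kappa$. We do not treat other cones, or classes outside $P_0$ such as those admitted by Zhao and Isac.

The proof confines all pairs $(x_j,y_j)$ but one to decreasing plane curves and moves the remaining pair. Several ingredients are classical. The use of local homeomorphisms and domain invariance follows Monteiro and Pang, and the lifting argument in Lemma 5 is the usual one of continuation theory (Ortega and Rheinboldt 1970, §5.3). Condition (3) has the form of Hadamard's criterion for global inversion (see Plastock 1974). The idea of testing a $P_0$ relation against arbitrary monotone curves, one for each coordinate, appears for matrices in Sandberg and Willson (1969).

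## 2. A general theory

For $p=(x,y,z)\in\Omega$ we write $p_i=(x_i,y_i)$, a point of the quadrant $Q=R^2_{++}$, and $r(p)=\|(x,y)\|$. Norms without a subscript are maximum norms. The *level sets* are
$$L(b)=\{p\in\Omega\mid H(p)=b\},\qquad b\in H_{++}.$$
A vector $(s,t)\in R^2$ is *opposed* if $t=-ds$ for some $d>0$, that is, if $st<0$ or $s=t=0$. The mapping $G$ is *proper with respect to* a set if every compact subset of that set has a compact inverse image in $R^{2n}_+\times R^m$.

**DEFINITION 1.** $H$ has the *$P_0$-property* if two points $p,p'$ of a level set coincide whenever every $p_i-p_i'$ is opposed.

$H$ has the *local $P_0$-property* if, for every $\mu\ge1$, each point of $\Omega$ has a neighborhood in which two points $p,p'$ of a level set coincide whenever $y_i-y_i'=-d_i(x_i-x_i')$ with $d_i\in[1/\mu,\mu]$ for all $i$.

**DEFINITION 2.** A pair $(u,v)\in R^n\times R^n$ is *tangent at* $p\in\Omega$ if
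$$(x^\nu-x,\ y^\nu-y)/t_\nu\to(u,v)$$
for some positive $t_\nu\to0$ and some $p^\nu\to p$ with $H(p^\nu)=H(p)$. The *$i$th modulus* $\chi_i(p)\in[0,\infty]$ is the supremum of $-\sum_{j\ne i}u_jv_j$ over the tangent pairs such that
$$|u_i|+|v_i|\le1,\qquad (u_j,v_j)\text{ is opposed for all }j\neq i. \tag{4}$$

The following assumptions are in force throughout this section.

**(A)** $H$ has the local $P_0$-property.

**(B)** If $(x,y)$ and $H$ are bounded along a sequence in $\Omega$, then so is $z$.

**(C)** There is a continuous $k:[0,\infty)\to[1,\infty)$ satisfying (3) with the following property, in which $T(t)=\int_0^t ds/k(s)$. For every compact $E\subseteq H_{++}$ and every $M>0$ there is $\gamma>0$ such that
$$\chi_i(p)\le\gamma\,k(r(p))$$
for all $i$ and $p\in\Omega$ with
$$H(p)\in E,\qquad \|p_i\|\le M,\qquad \max_jT(x_j)T(y_j)\le M,\qquad r(p)\ge\gamma.$$

For (C) it suffices that $\chi_i(p)\le k(r(p))$ for all $i$ when $r(p)$ is large, with $k$ as above.

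The function $T$ is an increasing bijection of $(0,\infty)$, and $T(t)\le t$. On $Q$ we use the coordinates
$$\alpha(s,t)=\log T(s)+\log T(t),\qquad \beta(s,t)=\log T(s)-\log T(t).$$
They define a $C^1$ diffeomorphism onto $R^2$, and
$$\alpha(q)+|\beta(q)|=2\log T(\|q\|),\qquad q\in Q. \tag{5}$$

A *cut* is a curve $\Gamma=\{\alpha=g(\beta)\}$, where $g:R\to R$ has Lipschitz constant $\theta<1$ and is constant on each of two half-lines $(-\infty,-\rho]$ and $[\rho,\infty)$. Its *height function* is $h_\Gamma=\alpha-g(\beta)$. The *standard cuts* are $\Gamma(c)=\{\alpha=c\}$.

We call a continuous $\varphi:Q\to R$ *admissible* if each point has a neighborhood and a number $\mu\ge1$ such that any two points of the neighborhood with the same value of $\varphi$ satisfy $\Delta t=-d\,\Delta s$ for some $d\in[1/\mu,\mu]$. The functions $st$ and $s+dt$, with $d>0$, are admissible. We shall use three facts about cuts.

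**(F1)** If $q-q'$ is opposed, some cut contains both $q$ and $q'$. Indeed, either $q=q'$ or $|\Delta\alpha|<|\Delta\beta|$, so $g$ can be found by linear interpolation.

**(F2)** A bounded subset of a cut has compact closure in that cut, because $\alpha$ is bounded there. By (5), near any of its points of sufficiently large norm, a cut lies in one of two fixed standard cuts.

**(F3)** The function $h_\Gamma$ is strictly increasing in each variable, since $\theta<1$. It is also admissible. Indeed, equal heights give $|\Delta\alpha|\le\theta|\Delta\beta|$, so $\Delta\log T(t)=-d'\Delta\log T(s)$ with $d'$ between $(1-\theta)/(1+\theta)$ and its reciprocal, and $\log T$ has a positive continuous derivative.

**LEMMA 1.** *Let $\varphi_1,\dots,\varphi_n$ be admissible, and put $\varphi(p)=(\varphi_1(p_1),\dots,\varphi_n(p_n))$. Then $(\varphi,H):\Omega\to R^{2n+m}$ is a local homeomorphism. Consequently $H_{++}$ is open, and $\varphi:L(b)\to R^n$ is a local homeomorphism for each $b\in H_{++}$.*

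PROOF. Admissibility and (A) make $(\varphi,H)$ locally injective. Apply the domain invariance theorem. □

Given $b$, an index $i$, and cuts $\Gamma_j$ for $j\ne i$, a *slice* is a connected component of
$$\{p\in L(b)\mid p_j\in\Gamma_j\text{ for all }j\neq i\}. \tag{6}$$

**LEMMA 2.** *The function $\sigma=x_i+y_i$ maps a slice homeomorphically onto an open interval. On the slice, $x_i$ and $y_i$ are nondecreasing functions of $\sigma$.*

PROOF. Fix $d>0$. By Lemma 1, with $\varphi_i=s+dt$ and $\varphi_j=h_{\Gamma_j}$, the function $x_i+dy_i$ is a local homeomorphism from (6) into $R$. A slice is therefore a connected one-dimensional manifold, and any two distinct points of it are joined by an arc. On this arc $x_i+dy_i$ is locally injective, hence strictly monotone.

Thus $\Delta x_i+d\,\Delta y_i\ne0$ for any two distinct points of the slice. The case $d=1$ proves the first assertion. Since $d$ is arbitrary, $\Delta x_i\Delta y_i\ge0$, which proves the second. □

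The next lemma limits the speed at which a slice can move outward.

**LEMMA 3.** *Let $E,M,\gamma$ be as in (C), let $b\in E$, let $c$ be real, and let $\max\{M,\gamma\}\le r_1<r_2\le\infty$. Consider an arc of a slice on which $\|p_i\|\le M$ and $\max_jT(x_j)T(y_j)\le M$. Suppose that whenever $p$ is on the arc and $r_1<\|p_j\|=r(p)<r_2$, the cut $\Gamma_j$ lies near $p_j$ in some $\Gamma(c')$ with $c'\ge c$. Then*
$$\Lambda(p)=\log T\big(\min\{\max\{r(p),r_1\},r_2\}\big)$$
*is a Lipschitz function of $\sigma$ on the arc, with constant $(\gamma e^{-c})^{1/2}$.*

PROOF. Between any two parameters at which $\Lambda$ differs, there is a subinterval with the same end values in whose interior $r_1<r<r_2$. It therefore suffices to bound the Dini derivatives of $\Lambda$ at a point $p$ with $r_1<r(p)<r_2$. At such a point $\chi_i(p)\le\gamma k(r(p))$.

Let $p^\nu\to p$ along the arc, with $p^\nu\ne p$. Put
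$$\Delta^\nu=(x^\nu-x,\ y^\nu-y),\qquad \delta_\nu=|\sigma(p^\nu)-\sigma(p)|.$$
Lemma 2 gives $|x_i^\nu-x_i|+|y_i^\nu-y_i|=\delta_\nu$. By (F3), any limit $(u,v)$ of positive multiples of the $\Delta^\nu$ has $(u_j,v_j)$ opposed for $j\ne i$.

We claim that $\Delta^\nu/\delta_\nu$ is bounded. Otherwise a subsequence of $\Delta^\nu/\|\Delta^\nu\|$ converges to a nonzero tangent pair with $u_i=v_i=0$. All its positive multiples satisfy (4), which gives the contradiction $\chi_i(p)=\infty$.

Passing to a subsequence, we may thus assume that $\Delta^\nu/\delta_\nu$ converges to a tangent pair $(u,v)$ satisfying (4). We may also assume that one fixed variable attains every $r(p^\nu)$. By symmetry let it be $x_j$. Then $x_j=r(p)>M$, so $j\ne i$, and
$$\frac{\Lambda(p^\nu)-\Lambda(p)}{\delta_\nu}\to\xi=\frac{u_j}{k(x_j)T(x_j)}.$$
Near $p_j$ we have $T(s)T(t)=e^{c'}$ on $\Gamma_j$. Hence $v_j=-\xi\,k(y_j)T(y_j)$, and
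$$\xi^2e^{c'}k(x_j)k(y_j)=-u_jv_j\le\chi_i(p)\le\gamma k(x_j).$$
Since $k(y_j)\ge1$, it follows that $\xi^2\le\gamma e^{-c}$. □

**LEMMA 4.** *For every cut $\Gamma$, the function $p\mapsto h_\Gamma(p_i)$ is strictly increasing in $\sigma$ and maps each slice onto $R$. In particular, a slice contains exactly one point with $p_i\in\Gamma$.*

PROOF. Strict monotonicity follows from Lemma 2 and (F3). Let $(\sigma_-,\sigma_+)$ be the range of $\sigma$ on the slice.

Suppose that $p_i$ converges to a point of $Q$ as $\sigma$ tends to an end $\sigma^*$ of this interval. Then $\sigma^*$ is finite. On an arc leading to that end, $p_i$ and all the products $T(x_j)T(y_j)$ are bounded. By (F2), Lemma 3 applies with $r_2=\infty$, $r_1$ large and $c$ sufficiently negative. So $r$ is bounded on the arc. By (F2) and (B), the arc has an accumulation point $p^*\in\Omega$ as $\sigma\to\sigma^*$. This point lies in (6), hence in the slice, and $\sigma(p^*)=\sigma^*$. That is impossible.

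Since $x_i$ and $y_i$ are monotone, we conclude that $\sigma_+=\infty$ and that $p_i$ tends to a boundary point of $Q$ as $\sigma\downarrow\sigma_-$. Thus $\alpha(p_i)$ runs from $-\infty$ to $\infty$. So does $h_\Gamma(p_i)$, because $h_\Gamma-\alpha$ is bounded. □

**LEMMA 5.** *Let $L$ be a connected component of a level set, and let $\Gamma_1,\dots,\Gamma_n$ be cuts. Exactly one $p\in L$ satisfies $p_i\in\Gamma_i$ for all $i$. Consequently two points $p,p'\in L$ coincide if every $p_i-p_i'$ is opposed.*

PROOF. By Lemma 4, the points in question correspond bijectively to the slices in $L$ determined by the cuts $\Gamma_j$, $j\ne i$. Their number therefore does not depend on $\Gamma_i$. Changing one cut at a time, we reduce to standard cuts. We must then show that the local homeomorphism
$$\bar\alpha:L\to R^n,\qquad\bar\alpha(p)=(\alpha(p_1),\dots,\alpha(p_n)),$$
is bijective.

Fix $p^0\in L$. For $c\in R^n$, let $\omega_c:[0,n]\to R^n$ be the path from $\bar\alpha(p^0)$ to $c$ that changes only the $i$th coordinate, affinely, during $[i-1,i]$. By Lemma 4, a slice determined by standard cuts is mapped homeomorphically onto a line parallel to a coordinate axis. Hence $\omega_c$ lifts to a path in $L$ starting at $p^0$. The lift is unique because $\bar\alpha$ is a local homeomorphism. Let $\zeta(c)$ be its end point, so that $\bar\alpha(\zeta(c))=c$.

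Divide $[0,n]$ at points $0=t_0<\dots<t_l=n$ so that the lift maps $[t_{h-1},t_h]$ into an open set $U_h\subseteq L$ on which $\bar\alpha$ is a homeomorphism. For $c'$ near $c$, the path $\omega_{c'}$ maps $[t_{h-1},t_h]$ into $\bar\alpha(U_h)$. It also maps $t_h$ into $\bar\alpha(U_h\cap U_{h+1})$ for $0<h<l$. The local inverses therefore fit together to give its lift, and $\zeta(c')=(\bar\alpha|_{U_l})^{-1}(c')$.

Thus $\zeta$ is continuous and has open image. The image equals $\{p\in L\mid\zeta(\bar\alpha(p))=p\}$, so it is also closed. It is therefore all of $L$, and $\bar\alpha$ is bijective. The last assertion follows from (F1). □

We still need a bound that persists as the products $x_iy_i$ tend to zero. Lemma 3 alone does not give one, because its constant deteriorates as $c\to-\infty$. We overcome this by a minimal choice of the pairs that are moved to low cuts.

**LEMMA 6.** *Let $c$ be real, and let $K$ be a compact subset of $\{p\in\Omega\mid\alpha(p_i)=c\text{ for all }i\}$. Let $W$ consist of the points $p$ that satisfy $\alpha(p_i)\le c$ for all $i$ and lie in a component of a level set that meets $K$. Then $W$ is bounded.*

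PROOF. By (B), it suffices to bound $r$ on $W$. Suppose that it is unbounded. Call $S\subseteq\{1,\dots,n\}$ *escaping* if there is a sequence $\{p^\nu\}\subseteq W$ with $r(p^\nu)\to\infty$ such that, for each $j\notin S$,
$$\text{either }\ p_j^\nu\in\Gamma(c)\text{ for all }\nu,\quad\text{ or }\quad\|p_j^\nu\|\to\infty. \tag{7}$$
The full index set is escaping. Choose a minimal escaping set $S$ and a corresponding sequence. Let $q^\nu\in K$ lie in the same component as $p^\nu$. We discard finitely many $\nu$ whenever necessary.

We first construct cuts $\Gamma_j^\nu$ through the points $p_j^\nu$, all contained in $\{\alpha\le c\}$. If $j\in S$, or if the first alternative in (7) holds, take the standard cut through $p_j^\nu$. Otherwise let $(\alpha_0,\beta_0)$ be the coordinates of $p_j^\nu$, and put
$$\rho=\tfrac12(\alpha_0+|\beta_0|-c).$$
By (5), $\rho\to\infty$ with $\nu$. Let $g=c$ for $|\beta|\le\rho$, let $g=\alpha_0$ for $|\beta|\ge|\beta_0|$, and interpolate affinely in $|\beta|$. The Lipschitz constant is $(c-\alpha_0)/(\rho+c-\alpha_0)<1$, so $g$ defines a cut. Its points outside $\Gamma(c)$ satisfy $\alpha+|\beta|\ge c+\rho$. By (5), there are consequently numbers $R_\nu\to\infty$ such that
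$$\{q\in\Gamma_j^\nu\mid\|q\|<R_\nu\}\subseteq\Gamma(c)\qquad\text{for all }j\notin S. \tag{8}$$
Since $K$ is compact, we also have $q_j^\nu\in\Gamma_j^\nu$ for $j\notin S$ and large $\nu$.

Next we join $q^\nu$ to $p^\nu$. Initially the pairs indexed by $S$ lie on $\Gamma(c)$, and the others lie on their cuts $\Gamma_j^\nu$. For each $i\in S$ in turn, keep all other pairs on their current cuts, and follow the resulting slice until the $i$th pair reaches $\Gamma_i^\nu$. Lemma 4 shows that this is possible and that $\alpha(p_i)\le c$ along the way. We obtain a path $\pi^\nu\subseteq W$ made of at most $n$ arcs. By Lemma 5, it ends at $p^\nu$.

We claim that there is $M$, independent of $\nu$, with
$$\|p_i\|\le M\qquad\text{for all } i\in S\text{ and }p\in\pi^\nu. \tag{9}$$
If not, then since each $\pi^\nu$ is compact, there are $i\in S$ and points $\hat p^\nu\in\pi^\nu$ such that $\|\hat p_i^\nu\|\to\infty$ along a subsequence. For $j\notin S$, (8) shows that $\hat p_j^\nu$ lies on $\Gamma(c)$ or has norm at least $R_\nu$. A further subsequence therefore satisfies (7) for every $j\notin S\setminus\{i\}$. This contradicts the minimality of $S$.

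Increase $M$ so that $M\ge e^c$, and take $\gamma$ from (C) with $E=H(K)$. Choose $r_1\ge\max\{M,\gamma,\max_Kr\}$. On $\pi^\nu$, a pair of norm greater than $r_1$ has its index outside $S$, by (9). Hence, by (8), Lemma 3 applies to every arc of $\pi^\nu$ with $r_2=R_\nu$. On each arc $\sigma$ varies by at most $2M$. Therefore
$$\log T\big(\min\{r(p^\nu),R_\nu\}\big)\le\log T(r_1)+2nM(\gamma e^{-c})^{1/2}.$$
The left side tends to infinity by (3), a contradiction. □

We can now prove the main result.

**THEOREM 1.** *Let $H:R^{2n}_+\times R^m\to R^{n+m}$ be continuous and satisfy (A), (B) and (C). Then:*

*(a) The mapping $p\mapsto x\circ y$ takes every component of every level set homeomorphically onto $R^n_{++}$. In particular, $G(\Omega)=R^n_{++}\times H_{++}$.*

*(b) $R^n_+\times H_{++}\subseteq G(R^{2n}_+\times R^m)$. In particular, (1) is solvable if $0\in H_{++}$.*

*(c) The following are equivalent: (i) all level sets are connected; (ii) $H$ has the $P_0$-property; (iii) $G$ maps $\Omega$ homeomorphically onto $R^n_{++}\times H_{++}$.*

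*(d) If the conditions in (c) hold, then $G$ is proper with respect to $R^n_+\times H_{++}$.*

PROOF. Let $L$ be a component of $L(b)$. By Lemmas 1 and 5, $p\mapsto x\circ y$ is an injective local homeomorphism on $L$. Apply Lemma 6 with $K$ consisting of the point of $L$ whose pairs all lie on $\Gamma(c)$. Since $\alpha(p_i)\le\log(x_iy_i)$, we find that a sequence in $L$ is bounded whenever $x\circ y$ is bounded along it.

If $x\circ y$ converges to a positive vector along such a sequence, its accumulation points lie in $\Omega$, hence in $L$. The image of $L$ is therefore both open and closed in $R^n_{++}$. This proves (a).

For $w\in R^n_+$, take points of $L$ whose products converge to $w$. They form a bounded sequence, and $G$ maps any accumulation point to $(w,b)$. This proves (b).

In (c), Lemma 5 shows that (i) implies (ii). Under (ii), $G$ is injective on $\Omega$, and (iii) follows from (a) and Lemma 1. Under (iii), each level set is homeomorphic to $R^n_{++}$, which gives (i).

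For (d), let $Z\subseteq R^n_+\times H_{++}$ be compact. Choose $c$ and a compact $E\subseteq H_{++}$ such that every $(w,b)\in Z$ has $\|w\|<e^c$ and $b\in\operatorname{int}E$. By (i) and Lemmas 1 and 5, $(\bar\alpha,H)$ is a homeomorphism from $\Omega$ onto $R^n\times H_{++}$. The inverse image $K$ of $\{(c,\dots,c)\}\times E$ is thus compact. By Lemma 6, the set
$$\{p\in\Omega\mid H(p)\in E,\ \|x\circ y\|\le e^c\}$$
is bounded. By continuity, its closure contains the closed set $G^{-1}(Z)$. □

Under the conditions in (c), the theorem supplies the trajectories needed for path following. Let $(w(t),b(t))$, $0\le t\le1$, be a path in $R^n_+\times H_{++}$ that vanishes at $t=0$ and has $w(t)>0$ for $t>0$. Then $G^{-1}(w(t),b(t))$ is continuous and bounded on $(0,1]$, and its accumulation points as $t\downarrow0$ solve (1).

**REMARK.** If $G$ is proper with respect to $R^n_+\times H_{++}$, then (C) holds with $k\equiv1$, because for large $\gamma$ no point meets the conditions listed in it. Hence, for mappings with the $P_0$-property and (B), condition (C) is equivalent to this properness.

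Connectedness in (c) is not automatic. For $n=2$ and $m=0$, identify $R^2$ with the complex plane and take $H(x,y)=\exp(y-x)$. Then (A) holds, (B) is vacuous, and all moduli vanish, but $G$ is not injective on $\Omega$.

## 3. The differentiable case

Suppose that $H$ is continuously differentiable on $\Omega$. In the terminology of Monteiro and Pang, $\nabla H(p)$ has the *mixed $P_0$-property* if $\nabla_zH(p)$ has full column rank and every solution of
$$\nabla_xH(p)u+\nabla_yH(p)v+\nabla_zH(p)w=0 \tag{10}$$
with $(u,v)\ne0$ has an index $i$ such that $(u_i,v_i)\ne0$ and $u_iv_i\ge0$. The next lemma allows (A) and (C) to be verified from the Jacobian.

**LEMMA 7.** *If $\nabla H$ has the mixed $P_0$-property throughout $\Omega$, then (A) holds, and every tangent pair at $p$ extends to a solution of (10).*

PROOF. Suppose that (A) fails at $p$ for some $\mu$. Normalize the differences of the offending points and pass to a limit. This gives a nonzero solution of (10) with every $(u_i,v_i)$ opposed. The mixed $P_0$-property forces $(u,v)=0$ and then $w=0$, a contradiction.

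For a sequence as in Definition 2, we have $\nabla H(p)(p^\nu-p)=o(\|p^\nu-p\|)$. The rank condition gives $\|z^\nu-z\|=O(\|(x^\nu-x,y^\nu-y)\|)$. A subsequence of $(p^\nu-p)/t_\nu$ therefore converges to a solution of (10). □

For a square matrix $J$, define $\chi_i(J)$ as in Definition 2, using the pairs $(u,Ju)$. The matrix is *row sufficient* if $\omega\circ J^T\omega\le0$ implies $\omega\circ J^T\omega=0$ (Cottle, Pang and Venkateswaran 1989).

If $J$ is a $P_0$-matrix, meaning that its principal minors are nonnegative, then $J+D$ is nonsingular for every positive diagonal $D$. Thus no $u\ne0$ has all pairs $(u_j,(Ju)_j)$ opposed. In particular,
$$(u_j,(Ju)_j)\text{ opposed for all }j\ne i\quad\Longrightarrow\quad u_i(Ju)_i\ge0. \tag{11}$$
The same holds for $J^T$.

The following proposition explains what the moduli measure. It is a one-sided counterpart of the theorem of Väliaho (1996), which identifies the matrices that are $P_*(\kappa)$ for some $\kappa$ with those that are both row and column sufficient. Other characterizations of that class are given by E.-Nagy and Végh (2026) and, through inverses of diagonally shifted matrices, by Ma, Végh and Vladu (2026).

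**PROPOSITION 1.** *A $P_0$-matrix $J$ is row sufficient if and only if all the $\chi_i(J)$ are finite.*

PROOF. Let $J$ be row sufficient, and fix $i\ne j$. Consider the pairs $(\omega,\eta)$ with
$$\eta=J^T\omega,\qquad\eta_i=-\omega_i,\qquad\omega_j\eta_j\ge0,\qquad\omega_l\eta_l\le0\quad(l\ne j). \tag{12}$$
They form a finite union of polyhedral cones, each contained in a closed orthant. On each cone, $|\omega_i|$, $|\omega_j|$ and $|\eta_j|$ are linear. By row sufficiency, $\omega_i=0$ at every generator with $\omega_j\eta_j=0$. Hence there is a constant $C$ such that (12) implies $|\omega_i|\le C\min\{|\omega_j|,|\eta_j|\}$.

Let $u$ and $v=Ju$ satisfy (4), with $v_l=-d_lu_l$ and $d_l>0$ for $l\ne i$. Put $d_i=1$, $D=\operatorname{diag}(d)$, and $\omega=(J^T+D)^{-1}e_j$, where $e_j$ is the $j$th unit vector. Then $\eta=J^T\omega=e_j-D\omega$, and (12) holds by (11) for $J^T$. Moreover,
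$$\omega_j\eta_j=\omega_j(1-d_j\omega_j)\le\frac1{4d_j},\qquad u_j=\omega^T(J+D)u=\omega_i(u_i+v_i).$$
Thus $-u_jv_j=d_ju_j^2\le d_jC^2\omega_j\eta_j\le C^2/4$. Summing over $j\ne i$ shows that $\chi_i(J)$ is finite.

Conversely, let the moduli be finite. Suppose that $\eta=J^T\omega$ satisfies $\omega\circ\eta\le0$ and $\omega_i\eta_i<0$. For $t>0$, let $D$ have diagonal entries
$$d_l=\begin{cases}-\eta_l/\omega_l&\text{if }\omega_l\eta_l<0,\\ t&\text{if }\eta_l=0,\\ 1/t&\text{if }\omega_l=0\ne\eta_l.\end{cases}$$
The vector $c=\eta+D\omega$ has $c_i=0$ and $|c_l|\le\|(\omega,\eta)\|\sqrt{td_l}$.

Let $u=(J+D)^{-1}e_i$ and $v=Ju$. By (11) and the equation $d_iu_i+v_i=1$, we have $|u_i|+|v_i|\le1+1/d_i$. Hence
$$\sum_{l\ne i}d_lu_l^2\le(1+1/d_i)^2\chi_i(J),$$
and the right side does not depend on $t$. It follows that $\omega_i=\omega^T(J+D)u=c^Tu=O(\sqrt t)$. Letting $t\downarrow0$ gives $\omega_i=0$, a contradiction. □

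We next show that (3) is the exact growth threshold. Given a continuous nondecreasing $k:[0,\infty)\to[1,\infty)$, let $\mathcal F(k)$ consist of the continuous mappings $f:R^n_+\to R^n$, for all $n$, such that:

- $f$ is continuously differentiable on $R^n_{++}$, with $P_0$ Jacobian matrices;
- $\max_i\chi_i(\nabla f(x))\le k(\|x\|)$ for all $x>0$ of sufficiently large norm.

**THEOREM 2.** *Let $k$ be as above, and write $H(x,y)=y-f(x)$.*

*(a) If (3) holds, then for every $f\in\mathcal F(k)$ the mapping $G$ satisfies (2) and is proper with respect to $R^n_+\times H_{++}$. If in addition $f(x)>0$ for some $x>0$, the NCP has a nonempty compact solution set.*

*(b) If (3) fails, there is $f\in\mathcal F(k)$ with $n=2$ and $0\in H_{++}$ such that $G(x,y)=(w,0)$ has no solution for any $w\ge0$ with $w_2\le1$. Thus both assertions in (2) fail.*

PROOF. (a) Condition (B) is vacuous. Lemma 7 gives (A) and $\chi_i(p)\le\chi_i(\nabla f(x))$. If $H(p)$ is bounded and $r(p)\to\infty$, then $\|x\|\to\infty$, because $f$ is continuous on $R^n_+$. Since $k$ is nondecreasing, (C) follows.

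It remains to verify the $P_0$-property. Let $p,p'\in L(b)$ have opposed differences. Add the same large positive vector to $y$, $y'$ and $b$, so that $f+b>0$ on the segment $[x,x']$. The differences are unchanged, and the new points lie in one component of a level set. They coincide by Lemma 5. Now apply Theorem 1.

(b) Let
$$f(x)=\Big(2x_2-2-\int_{x_1}^\infty\frac{ds}{k(s)},\ \ x_2\Big),\qquad \nabla f(x)=\begin{pmatrix}1/k(x_1)&2\\0&1\end{pmatrix}.$$
The principal minors are positive. For $i=1$, (4) forces $u_2=0$, so $\chi_1=0$. For $i=2$, it gives $|u_2|\le1/2$, whence
$$-u_1\big(u_1/k(x_1)+2u_2\big)\le k(x_1)u_2^2\le k(\|x\|)/4.$$
Thus $f\in\mathcal F(k)$. Also $f(x)>0$ for large $x_2$. However, $y=f(x)$ and $x_2y_2\le1$ imply $x_2\le1$, and therefore $y_1<0$. □

**EXAMPLE.** Let $k(t)=(e+t)\log(e+t)$ and
$$f(x)=\big(\log\log(e+x_1)+2x_2,\ \ x_3,\ \ -x_2\big).$$
The Jacobian is block triangular with $P_0$ diagonal blocks, and $\nabla f(x)u=(u_1/k(x_1)+2u_2,\ u_3,\ -u_2)$. Calculating as above, we find $\chi_1=0$ and $\chi_2,\chi_3\le k(x_1)+1/4$. So Theorem 2(a) applies with $2k$.

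For $u=(-k(x_1),1,0)$ we have $u\circ\nabla f(x)u=(-k(x_1),0,0)$. Hence at no point is the Jacobian a $P_*(\kappa)$-matrix for any $\kappa$; the definition is recalled in §4. Moreover, $G$ vanishes on the unbounded set $x=(0,0,t)$, $y=(0,t,0)$, $t\ge0$. The coercivity assumption in Theorem 2 of Monteiro and Pang therefore fails as well.

## 4. The monotone and $P_*(\kappa)$ cases

For $u,v\in R^n$, write
$$P(u,v)=\sum_i\max\{u_iv_i,0\},\qquad N(u,v)=\sum_i\max\{-u_iv_i,0\}.$$
Fix $\kappa\ge0$, put $\lambda=1+4\kappa$, and consider the inequality
$$N(u,v)\le\lambda P(u,v). \tag{13}$$
A matrix $J$ is a *$P_*(\kappa)$-matrix* if all pairs $(u,Ju)$ satisfy (13). A mapping $f$ is a *$P_*(\kappa)$-mapping* if all pairs $(x-x',f(x)-f(x'))$ do. For $\kappa=0$, (13) says that $u^Tv\ge0$.

**PROPOSITION 2.** *If all tangent pairs satisfy (13), then $\chi_i\le\lambda/4$ on $\Omega$, and (C) holds with $k\equiv1$. This is the case if $(x-x',y-y')$ satisfies (13) for any two points of a level set. Under the latter condition, $H$ has the $P_0$-property provided that $H(x,y,\cdot)$ is injective for $(x,y)>0$.*

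PROOF. A pair satisfying (4) has $P\le1/4$, which gives the first assertion. The second holds because (13) is preserved by scaling and by limits. Finally, opposed differences have $P=0$. Then $N=0$ by (13), so $(x,y)=(x',y')$, and injectivity gives $z=z'$. □

With $\kappa=0$, Proposition 2 and Theorem 1 yield Theorem 5 of Monteiro and Pang (1996).

We end by showing that (13) also passes from tangent pairs to pairs of points, with no loss in $\kappa$. For a monotone NCP this follows by integrating the Jacobian along a segment; Khanh et al. (2024) study local and global monotonicity of set-valued operators. Integration does not suffice for $\kappa>0$. For instance, the $P_*(\kappa)$-matrices $\left(\begin{smallmatrix}0&\lambda\\-1&0\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}0&-1\\ \lambda&0\end{smallmatrix}\right)$ have an average with negative determinant.

**THEOREM 3.** *Let $H$ be continuous and satisfy (A) and (B). Suppose that all tangent pairs satisfy (13). Then $(x'-x,y'-y)$ satisfies (13) for any two points $p,p'$ in the same component of a level set.*

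PROOF. By Proposition 2, the results of §2 apply with $T(t)=t$. Let $L$ be the component, and put
$$I=\{j\mid(x_j'-x_j)(y_j'-y_j)<0\}.$$
For $j\in I$, define $d_j>0$ by $y_j'-y_j=-d_j^2(x_j'-x_j)$. For $i\notin I$, let $d_i>0$ be arbitrary. Set
$$\ell_i(s,t)=\tfrac12(d_is+t/d_i),\qquad\varphi_i(s,t)=\min\{\ell_i(s,t),\,C\sqrt{st}\},$$
where $C>1$ is so large that $\varphi_i=\ell_i$ on the segment $[p_i,p_i']$ for every $i$. In the coordinates of §2,
$$2\log\varphi_i=\alpha+2\log\min\{\cosh(\beta/2+\log d_i),\,C\}.$$
The last term has Lipschitz constant less than one and is constant for large $|\beta|$. Hence $\varphi_i$ is admissible and its level curves are cuts.

By Lemmas 1 and 5, $\varphi$ maps $L$ homeomorphically onto $R^n_{++}$. Put $\delta=\varphi(p')-\varphi(p)$ and
$$q(\tau)=\varphi^{-1}(\varphi(p)+\tau\delta),\qquad0\le\tau\le1.$$
Below, $\Delta$ denotes a difference between two points of this path.

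Each $\varphi_i$ is concave and positively homogeneous, hence superadditive, and $\varphi_i\ge\sqrt{st}$. Thus $\Delta x_i\Delta y_i\le(\Delta\varphi_i)^2$ whenever the left side is positive. It follows that
$$P(\Delta x,\Delta y)\le\|\delta\|_2^2(\Delta\tau)^2. \tag{14}$$

For $j\in I$ we have $\delta_j=0$, so $q_j(\tau)$ stays on a cut containing the segment $[p_j,p_j']$. Retract this cut onto the segment by sending the points beyond each end to that end. Let $\psi_j(\tau)$ be $d_j$ times the first coordinate of the image of $q_j(\tau)$. The cut is a decreasing curve, so the retraction increases neither $|\Delta x_j|$ nor $|\Delta y_j|$. Since the segment has slope $-d_j^2$, the vector $\psi=(\psi_j)_{j\in I}$ satisfies
$$\|\Delta\psi\|_2^2\le N(\Delta x,\Delta y),\qquad\|\psi(1)-\psi(0)\|_2^2=N(x'-x,y'-y). \tag{15}$$

Fix $\tau$ and let $\Delta\tau\to0$. We claim that $(\Delta x,\Delta y)/|\Delta\tau|$ stays bounded. Otherwise normalization yields a nonzero tangent pair $(u,v)$ at $q(\tau)$ along which each $\varphi_i$ has directional derivative zero. That derivative is the minimum of at most two linear forms with positive coefficients. Every $(u_i,v_i)$ is therefore opposed, contrary to (13).

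All accumulation points of these quotients are tangent pairs. Hence (13), (14) and (15) give
$$\limsup_{\Delta\tau\to0}\frac{\|\Delta\psi\|_2}{|\Delta\tau|}\le\sqrt\lambda\,\|\delta\|_2.$$
This holds at every $\tau$, so $\psi$ is Lipschitz with that constant. By (15),
$$N(x'-x,y'-y)\le\lambda\sum_{i\notin I}\tfrac14\Big(d_i(x_i'-x_i)+\frac{y_i'-y_i}{d_i}\Big)^2.$$
The infimum of the $i$th summand over $d_i>0$ is $(x_i'-x_i)(y_i'-y_i)$. This proves (13). □

**COROLLARY 1.** *Let $f$ be continuous on $R^n_+$ and continuously differentiable on $R^n_{++}$. Then $f$ is a $P_*(\kappa)$-mapping on $R^n_+$ if and only if $\nabla f(x)$ is a $P_*(\kappa)$-matrix for every $x>0$.*

PROOF. Necessity is known and follows by differentiation (see Peng et al. 2001). For sufficiency, take $H=y-f(x)$. Inequality (13) implies the mixed $P_0$-property, so Lemma 7 gives the assumptions of Theorem 3. Given $x,x'>0$, choose $b$ with $f+b>0$ on $[x,x']$. The points $(x,f(x)+b)$ and $(x',f(x')+b)$ lie in one component of $L(b)$, so their difference satisfies (13). Continuity extends the inequality to $R^n_+$. □
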